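# Exact minimax and adaptive risks over Besov balls in mixture-models with arbitrary varying mixing-weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two samples are drawn from mixtures of a fixed number of bounded densities, with known varying mixing-weights. We test whether their components agree, against differences that lie in a Haar–Besov ball of known radius and smoothness $s>0$ and are separated from zero in $\mathbb L_2$. Tests may be randomized. The only condition on the weights is that an effective sample size $N$ tends to infinity. For known $s$, the minimax sum of errors equals, up to $o(1)$, that of detecting a rank-one spike in a Gaussian symmetric matrix of fixed order. For $s$ unknown in a compact interval, we find the exact separation constant and the limit of the risk in the critical window. The price of adaptation is governed by $\ln\ln N$.

*Keywords:* Besov spaces; exact constants; minimax theory; mixture-models; nonparametric tests; spiked matrices.

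## 1. Introduction

Mixture-models with varying mixing-weights describe data in which the group of each observation is hidden, while the probabilities of the groups are known and change between observations. Estimation of the components was studied by Maiboroda (1996). Applications include survey data (Autin and Pouet, 2011) and DNA microarrays (Maiboroda and Sugakova, 2012). This paper deals with the homogeneity problem: do two samples have the same $M$ components?

For $M=1$, optimal rates were obtained by Butucea and Tribouley (2006); see also Kim et al. (2022). Autin and Pouet (2011, 2012) treated mixtures for which the smallest eigenvalue $k_n$ of the Gram matrix of the weights stays away from zero. The closest work is Autin and Pouet (2014), where $k_n\to0$ and $nk_n\to\infty$. For two samples of size $n$ with the same weights, and for $s>1/4$, their theorems state that

- the minimax rate over a ball of $\mathcal B^s_{2,\infty}$ is $(nk_n)^{-2s/(1+4s)}$;
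- if also $\ln(1/k_n)=o((\ln n)^\delta)$ for some $\delta<1$, adaptation replaces $nk_n$ by $nk_n/\sqrt{\ln\ln n}$.

The constants in their upper and lower bounds differ, a gap already pointed out in Autin and Pouet (2011). For a scalar signal in Gaussian white noise, exact results are available. See Ermakov (1990, 2017) for known smoothness, and Ingster and Suslina (2003, Chapter 7) and Ji and Nussbaum (2017) for adaptation. We know of no such result for the mixture problem.

We close the gap by computing the minimax risk itself. We keep $M$ fixed, use the Haar basis and the known bounds of Autin and Pouet (2014), and allow randomized tests. The two samples may have different sizes and weights. The effective sample size $N$, which is of order $nk_n$ in their model, may tend to infinity arbitrarily slowly. We prove that

- for every known $s>0$, the minimax risk is asymptotically that of an explicit testing problem for an $M\times M$ Gaussian matrix. For their model with $M=2$, it equals $2\Phi(-u/2)$ at signal-to-noise ratio $u$, where $\Phi$ is the standard normal distribution function. For $M=3$, designs with the same $k_n$ and $N$ can have different limiting risks;
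- for $s$ unknown in $[s_*,s^*]$, with $0<s_*<s^*<\infty$, the adaptive risk tends to $\Phi(-b)$ at signal-to-noise ratio $\sqrt{2\ln\ln N}+b$. This gives the exact adaptive constant. It also shows that the price of adaptation does depend on $k_n$ under strong ill-conditioning.

Several ingredients are borrowed. The inversion of the weights is Maiboroda's. Our averaging over resolution levels is a dyadic version of the weights of Ermakov (2017). Random-sign priors, truncated likelihood ratios and the form $\Phi(-b)$ of the adaptive risk come from the Gaussian theory in Ingster and Suslina (2003). We treat degenerate $U$-statistics as martingales, as in Hall (1984), and identify a likelihood ratio through its second moment, as in Janson (1995). The new part is the reduction of the mixture problem to the matrix problem, uniformly in the weights and in the unknown components.

Section 2 gives the setting and Section 3 the results. Proofs are in Appendix A.

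## 2. Setting of the study

### 2.1. Mixture-model with varying mixing-weights

Fix $M\ge1$ and $R>0$. Let $\mathcal D(R)$ be the set of densities on $\mathbb R$ whose $\mathbb L_2$- and $\mathbb L_\infty$-norms are at most $R$. Every $p\in\mathcal D(R)$ satisfies
$$\|p\|_2^2\le\kappa:=\min(R,R^2).$$

We observe independent variables $Y_1,\dots,Y_n,Z_1,\dots,Z_{n'}$. The density of $Y_i$ is $\sum_l\omega_l(i)p_l$ and that of $Z_i$ is $\sum_l\sigma_l(i)q_l$. The components $p_l,q_l\in\mathcal D(R)$ are unknown. The probability vectors $\omega(i),\sigma(i)\in\mathbb R^M$ are known. They may depend on $n$, as may $n'$. Put
$$\Lambda_Y=\sum_i\omega(i)\omega(i)^\top,\qquad \Lambda_Z=\sum_i\sigma(i)\sigma(i)^\top,$$
$$\Sigma=\Lambda_Y^{-1}+\Lambda_Z^{-1},\qquad N=\frac1{\max_l\Sigma_{ll}},\qquad S_n=N\Sigma .$$

**Assumption 2.1.** The matrices $\Lambda_Y,\Lambda_Z$ are invertible, and $N\to\infty$ as $n\to\infty$.

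This assumption is in force throughout. In the model of Autin and Pouet (2014), $\Lambda_Y=\Lambda_Z$ has smallest eigenvalue $nk_n$. Hence $nk_n/2\le N\le Mnk_n/2$, and the assumption reads $nk_n\to\infty$.

Write $(X_i)=(Y_1,\dots,Y_n,Z_1,\dots,Z_{n'})$, and let $f_i\in\mathcal D(R)$ be the density of $X_i$. Define
$$a_i=\Sigma^{-1/2}\Lambda_Y^{-1}\omega(i)\quad(i\le n),\qquad a_{n+i}=-\Sigma^{-1/2}\Lambda_Z^{-1}\sigma(i)\quad(i\le n').$$
With $h_l=p_l-q_l$ and $|\cdot|$ the Euclidean norm,
$$\sum_ia_ia_i^\top=I,\qquad \sum_ia_if_i=\Sigma^{-1/2}\vec h,\qquad \max_i|a_i|^2\le\frac1N.\tag{1}$$
The two identities are immediate. For the bound, $\Sigma^{-1}\preceq\Lambda_Y$ gives
$$|a_i|^2\le\omega(i)^\top\Lambda_Y^{-1}\omega(i)\le\omega(i)^\top\Sigma\,\omega(i)\le1/N,$$
because $\omega(i)$ is a probability vector. The second sample is treated alike.

### 2.2. Hypotheses testing problem

The null hypothesis is $\Theta_0=\{(\vec p,\vec q)\in\mathcal D(R)^{2M}:\vec p=\vec q\}$. The alternatives are
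$$\Theta_1(s,\rho)=\Big\{(\vec p,\vec q)\in\mathcal D(R)^{2M}:\ h_l\in\mathcal B^s_{2,\infty}(R)\text{ for all }l,\ \max_l\|h_l\|_2\ge\rho\Big\}.$$
A test $\Delta$ takes values in $[0,1]$, read as the probability of rejection. Its risk and the minimax risk against a set $\Theta$ are
$$\gamma_n(\Delta,\Theta)=\sup_{\Theta_0}\mathbb E\Delta+\sup_\Theta\mathbb E(1-\Delta),\qquad\gamma_n(\Theta)=\inf_\Delta\gamma_n(\Delta,\Theta).$$

### 2.3. Wavelet setting

Let $\psi_{jk}$ be the Haar wavelets. Let $\Pi_j$ be the orthogonal projection onto functions that are constant on dyadic intervals of length $2^{-j}$. The Besov ball is
$$\mathcal B^s_{2,\infty}(R)=\{h\in\mathbb L_2:\ \|h-\Pi_jh\|_2\le R2^{-js}\text{ for all }j\ge0\}.$$

For $s>0$ and real $x\ge0$, put $R_s=R^2(1-2^{-2s})$ and
$$w_j=\min\{1,2^{-(1+2s)(j-x)}\}\quad(j\in\mathbb Z),\qquad\mu=R_s2^{-(1+2s)x},$$
$$A=\sum_{j\in\mathbb Z}2^jw_j=2^xF_{2s}(x),\qquad D=\sum_{j\in\mathbb Z}2^jw_j^2=2^xF_{1+4s}(x).$$
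Here $F_a(x)=2^{1-\{x\}}+2^{a\{x\}}/(2^a-1)$, where $\{x\}$ is the fractional part. This function is continuous and $1$-periodic.

Given $u>0$ and $N$ large, let $x=x(s,u)$ be the unique solution of
$$\mu\sqrt D=\sqrt{2\kappa}\,u/N.\tag{2}$$
The separation with signal-to-noise ratio $u$ is $\rho_n(s,u)=\sqrt{\mu A}$. Explicitly,
$$\rho_n(s,u)=R_s^{\frac1{2+8s}}\,F_{2s}(x)^{\frac12}\,F_{1+4s}(x)^{-\frac s{1+4s}}\Big(\frac{\sqrt{2\kappa}\,u}{N}\Big)^{\frac{2s}{1+4s}}.\tag{3}$$
The periodic factors come from the dyadic definition of the ball.

We use the following convex combination of projections:
$$K=\sum_{j\ge0}(w_{j-1}-w_j)\Pi_j=\Pi_0+\sum_{j\ge0}w_j(\Pi_{j+1}-\Pi_j).$$
As an operator, $0\preceq K\preceq I$. Its kernel is symmetric and satisfies
$$0\le K(y,y')\le A,\qquad\int K(y,y')\,dy'=1,\qquad\int K(y,y')^2\,dy'=D.\tag{4}$$

### 2.4. A Gaussian matrix problem

Let $\mathbb S$ be the space of symmetric $M\times M$ matrices, with inner product $\operatorname{tr}(BB')$ and norm $|B|$. Let $G$ be a standard Gaussian vector of $\mathbb S$, that is, a matrix of the Gaussian orthogonal ensemble.

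Let $\mathcal M$ be the compact set of positive semidefinite matrices with largest diagonal entry $1$, so that $S_n\in\mathcal M$. For $S\in\mathcal M$, let $r_1,\dots,r_M$ be the columns of $S^{1/2}$. Then $|r_l|^2=S_{ll}\le1$. Define
$$\mathcal Z(S)=\{z\in\mathbb R^M:\max_l|\langle r_l,z\rangle|=1\},$$
$$\mathcal R(u,S)=\inf_{\varphi:\mathbb S\to[0,1]}\Big\{\mathbb E\varphi(G)+\sup_{z\in\mathcal Z(S)}\mathbb E\big[1-\varphi(G+uzz^\top)\big]\Big\}.$$
This is a spiked matrix problem like those of Johnstone and Onatski (2020). Here the dimension is fixed and the weights determine the set of spikes.

**Proposition 2.1.**

1. $\mathcal R$ is continuous on $(0,\infty)\times\mathcal M$ and nonincreasing in $u$.
2. There is a test $\varphi_{u,S}$ such that $\mathbb E\varphi_{u,S}(G)+\mathbb E[1-\varphi_{u,S}(G+B)]\le\mathcal R(u,S)$ for every $B\succeq0$ with $\max_lr_l^\top Br_l\ge u$.
3. $2\Phi(-u/2)\le\mathcal R(u,S)\le(M+1)\Phi(-u/2)$, with equality on the left if $S$ has rank one.
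4. If $S=\operatorname{diag}(I_d,0)$, then
$$\mathcal R(u,S)=\mathbb E\min\Big(1,\frac1d\sum_{l\le d}e^{uG_{ll}-u^2/2}\Big),$$
which exceeds $2\Phi(-u/2)$ when $d\ge2$.

## 3. Optimal testing procedures

The statistics of Autin and Pouet use one resolution level at a time and sum over the components. We average over levels and keep the whole matrix. With $K$ and $D$ calibrated by (2), let
$$T(s,u)=\sum_{i<i'}H_{ii'},\qquad H_{ii'}=\frac{a_ia_{i'}^\top+a_{i'}a_i^\top}{\sqrt{2\kappa D}}\,K(X_i,X_{i'}).$$
The covariance of $T$ depends on the unknown components. We estimate it by the operator $\widehat V=\sum_{i<i'}H_{ii'}\otimes H_{ii'}$ on $\mathbb S$, and raise it to its least favourable value:
$$T^\circ(s,u)=T(s,u)+(I-\widehat V)_+^{1/2}G_1+\varepsilon G_2,\qquad\varepsilon=e^{-\sqrt{\ln N}}.$$
Here $(\cdot)_+$ is the positive part. The matrices $G_1,G_2$ are independent copies of $G$, independent of the data and drawn afresh for each $(s,u)$.

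### 3.1. Non-adaptive case

#### 3.1.1. Testing procedure $\Delta_{s,u}$

Fix $s>0$ and $u>0$, and set
$$\Delta_{s,u}=\begin{cases}\varphi_{u,S_n}(T^\circ(s,u))&\text{if }|T^\circ(s,u)|\le\ln N,\\1&\text{otherwise.}\end{cases}$$

#### 3.1.2. Optimality of $\Delta_{s,u}$ and exact minimax risk

**Theorem 3.1 (Upper bound).** *Under Assumption 2.1, for all $s,u>0$,*
$$\gamma_n\big(\Delta_{s,u},\Theta_1(s,\rho_n(s,u))\big)\le\mathcal R(u,S_n)+o(1).$$

**Theorem 3.2 (Lower bound).** *Under Assumption 2.1, for all $s,u>0$,*
$$\gamma_n\big(\Theta_1(s,\rho_n(s,u))\big)\ge\mathcal R(u,S_n)-o(1).$$

**Corollary 3.1.** *Suppose also that $S_n\to S$. For $\gamma\in(0,1)$, let $u_\gamma=\inf\{u:\mathcal R(u,S)\le\gamma\}$. Then*
$$\limsup_n\gamma_n\big(\Theta_1(s,C\rho_n(s,u_\gamma))\big)\le\gamma\quad\text{if }C>1,$$
$$\liminf_n\gamma_n\big(\Theta_1(s,C\rho_n(s,u_\gamma))\big)>\gamma\quad\text{if }0<C<1.$$
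*If all limit points of $(S_n)$ have rank one, the same holds with $u_\gamma=2\Phi^{-1}(1-\gamma/2)$, whether or not $S_n$ converges.*

**Remark 3.1.** In the model of Autin and Pouet (2014), the rank-one case occurs whenever $k_n$ is of smaller order than the next eigenvalue of the Gram matrix. The largest eigenvalue is at least $1/M$, so this always happens when $M=2$ and $k_n\to0$.

For $M=3$, use the three coordinate vectors as weights $n_1$, $n_2$ and $n-n_1-n_2$ times in each sample, with $n_1=\lfloor n^{1/3}\rfloor$. The choices $n_2=n_1$ and $n_2=n_1^2$ give the same $k_n$ and the same $N$. The limits of $S_n$ are $\operatorname{diag}(1,1,0)$ and $\operatorname{diag}(1,0,0)$. By Proposition 2.1, the limiting risks differ.

### 3.2. Adaptive case

Fix $0<s_*<s^*<\infty$. Put $\lambda=\sqrt{2\ln\ln N}$ and, for $b\in\mathbb R$,
$$\Theta_1^*(b)=\bigcup_{s\in[s_*,s^*]}\Theta_1\big(s,\rho_n(s,\lambda+b)\big).$$

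#### 3.2.1. Testing procedure $\Delta_*$

Let $\mathcal G_n$ be the grid in $[s_*,s^*]$ that starts at $s_*$ and has step $(\lambda^2\ln N)^{-1}$. Let $r_l$ be the columns of $S_n^{1/2}$. The test $\Delta_*$ rejects when, for some $s\in\mathcal G_n$,
$$|T^\circ(s,\lambda)|>\ln N\qquad\text{or}\qquad\max_l\frac{r_l^\top T^\circ(s,\lambda)\,r_l}{|r_l|^2}>\lambda+\lambda^{-1/2}.$$
It does not depend on $b$.

#### 3.2.2. Optimality of $\Delta_*$ and exact adaptive risk

**Theorem 3.3 (Upper bound).** *Under Assumption 2.1, the first-type error of $\Delta_*$ tends to zero uniformly over $\Theta_0$, and for every $b\in\mathbb R$,*
$$\limsup_n\gamma_n(\Delta_*,\Theta_1^*(b))\le\Phi(-b).$$

**Theorem 3.4 (Lower bound).** *Under Assumption 2.1, for every $b\in\mathbb R$,*
$$\liminf_n\gamma_n(\Theta_1^*(b))\ge\Phi(-b).$$

**Corollary 3.2.** *The minimax risk against $\bigcup_{s\in[s_*,s^*]}\Theta_1(s,C\rho_n(s,\lambda))$ tends to $0$ if $C>1$, and to $1$ if $0<C<1$. For $C>1$, the limit $0$ is attained by the non-randomized test obtained from $\Delta_*$ on replacing $T^\circ$ by $T$.*

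**Remark 3.2.** In the model of Autin and Pouet (2014), the adaptive rate is therefore
$$\Big(nk_n\big/\sqrt{\ln\ln(nk_n)}\Big)^{-2s/(1+4s)}$$
whenever $nk_n\to\infty$. Under their condition on $k_n$, this is their rate. If instead $nk_n\asymp\ln n$, the loss is only $\sqrt{\ln\ln\ln n}$.

## 4. Conclusion

For a fixed number of components and Haar–Besov balls of known radius, the weights affect the asymptotic minimax risk only through $\Sigma$. With known smoothness the whole matrix can matter. With unknown smoothness only its largest diagonal entry does.

The value $\mathcal R(u,S)$ is defined by a finite-dimensional problem, which we solved explicitly only in the cases of Proposition 2.1. A growing number of components and an unknown $R$ are not treated.

## Appendix A. Proofs of theorems

All estimates hold for large $N$. They are uniform in the weights, in the components, in $s\in[s_*,s^*]$ and in $u\in[u_0,2\lambda]$, where $u_0>0$ is fixed. In the non-adaptive case, take $s_*=s^*=s$ and $u_0=u$. The constants $c,C>0$ may change from line to line.

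A quantity is *negligible* if it is $O((\ln N)^{-a})$ for every $a>0$. Examples are $\varepsilon$ and $N^{-c}/\varepsilon$. We write $d_{TV}$ for the total variation distance and $W_1$ for the Wasserstein distance of order one.

### A.1. Proof of Proposition 2.1

For a finitely supported prior $\pi$ on $\mathcal Z(S)$, the likelihood ratio is
$$\ell_\pi(B)=\int\exp\big(u\,z^\top Bz-u^2|z|^4/2\big)\,d\pi(z).$$
The Bayes test is $\mathbf 1\{\ell_\pi>1\}$, with sum of errors $\mathbb E\min(1,\ell_\pi(G))$.

Let $\mathcal T$ be the set of tests with $\mathbb E\varphi(G+B')\ge\mathbb E\varphi(G+B)$ whenever $B'\succeq B$. This set is convex and weak-* compact in $\mathbb L_\infty$. It contains every Bayes test, because $\ell_\pi$ is nondecreasing for $\preceq$.

We use the minimax theorem of Fan (1953): $\min\sup=\sup\min$ for a function that is affine in each of two variables ranging over convex sets, if the first set is compact and the function is continuous in the first variable. It gives a test $\varphi_{u,S}\in\mathcal T$ whose risk equals the supremum of the Bayes risks. No test can do better, so
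$$\mathcal R(u,S)=\sup_\pi\mathbb E\min(1,\ell_\pi(G)).\tag{5}$$

*Item 2.* Let $B\succeq0$, and let $v=\max_lr_l^\top Br_l\ge u$ be attained at $l$. Put $z=Br_l/v$. The Cauchy–Schwarz inequality for the form $B$ gives $z\in\mathcal Z(S)$ and $uzz^\top\preceq(u/v)B\preceq B$. Since $\varphi_{u,S}\in\mathcal T$, item 2 follows. It implies monotonicity in $u$.

*Item 1.* A column $r_l$ with $S_{ll}=1$ is a unit vector of $\mathcal Z(S)$. Given $\tau\ge1$, move to this vector the mass that $\pi$ puts on $\{|z|>\tau\}$. Let $\ell''$ be the contribution of that mass to $\ell_\pi$. The Bayes risk decreases by at most $\mathbb E\min(1,\ell''(G))$. Splitting according to whether $|G|>u\tau^2/2$ gives
$$\mathbb E\min(1,\ell''(G))\le2\,\mathbb P(|G|\ge u\tau^2/2).\tag{6}$$
Thus, up to an error that is uniformly small for large $\tau$, (5) may be restricted to priors on $\{|z|\le\tau\}$.

For $S'$ close to $S$, the map $z\mapsto z/|S'^{1/2}z|_\infty$ sends these points into $\mathcal Z(S')$. It moves them by $O(\tau^2|S^{1/2}-S'^{1/2}|)$. Since $d_{TV}(G+B,G+B')\le|B-B'|$, and the roles of $S$ and $S'$ are symmetric, $\mathcal R$ is continuous.

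*Item 3.* A point mass at a unit column gives the lower bound. Rejecting when $\max_lr_l^\top Br_l>u/2$ gives the upper bound. If $S$ has rank one, all columns are multiples of a unit column. The maximum then reduces to that column, and the risk is $2\Phi(-u/2)$.

*Item 4.* Take the uniform prior on the first $d$ coordinate vectors. Its Bayes test is a symmetric nondecreasing function of $B_{11},\dots,B_{dd}$. Its second-type error over $\mathcal Z(S)$ is therefore largest at these vectors, and the test is minimax. For $d\ge2$, Jensen's inequality for $\min(1,\cdot)$ is strict on the event that the $d$ exponentials lie on both sides of $1$. This event has positive probability. ∎

### A.2. Properties of the calibration and of the test statistics

**Lemma A.1.**

1. $A\asymp D\asymp2^x\asymp(N/u)^{2/(1+4s)}$. In particular, $N^c\le D\le N^{2-c}$.
2. When $(s,u)$ is replaced by $(s',u')$, each of $x$, $\ln D$ and $\ln\rho_n$ changes by at most $C(|s-s'|\ln N+|\ln(u/u')|)$.
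3. $\partial_u\,\rho_n(s,u)^2=\sqrt{2\kappa D}/N$.
4. For $h\in\mathcal B^s_{2,\infty}(R)$, we have $\langle h,Kh\rangle\ge\mu D+\|h\|_2^2-\rho_n(s,u)^2$.

*Proof.* Item 1 follows from (2) and the formulas for $A$ and $D$.

Put $t=\mu\sqrt D$ and note that $\mu w_j=\min(\mu,R_s2^{-(1+2s)j})$. Hence $\rho_n^2=\sum_j2^j\mu w_j$ and $t^2=\sum_j2^j(\mu w_j)^2$ are continuous and increasing in $\mu$. This shows that (2) has a unique solution for large $N$.

For non-integer $x$, their derivatives in $\mu$ are $2^{\lfloor x\rfloor+1}$ and $2\mu\,2^{\lfloor x\rfloor+1}$. So $d\rho_n^2/dt=t/\mu=\sqrt D$. This extends to integer $x$ by continuity and proves item 3.

The same calculation gives $\partial_x\ln t\le-c$. By their closed forms, $\ln t$, $\ln D$ and $\ln\rho_n$ are $C$-Lipschitz in $x$ and $C(1+x)$-Lipschitz in $s$. Item 2 follows.

Finally,
$$\langle h,Kh\rangle=\|h\|_2^2-\sum_{j>x}(w_{j-1}-w_j)\|h-\Pi_jh\|_2^2.$$
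For $j>x$ we have $R^22^{-2js}=\mu\sum_{j'\ge j}2^{j'}w_{j'}$. After exchanging the sums, the subtracted term is at most $\mu\sum_j2^jw_j(1-w_j)=\rho_n^2-\mu D$. ∎

Define the positive semidefinite matrix
$$m=(2\kappa D)^{-1/2}\,\Sigma^{-1/2}\big(\langle h_l,Kh_{l'}\rangle\big)_{l,l'}\,\Sigma^{-1/2}.$$
If $h_l\in\mathcal B^s_{2,\infty}(R)$, then Lemma A.1(4) and (2) give
$$r_l^\top m\,r_l=\frac{N\langle h_l,Kh_l\rangle}{\sqrt{2\kappa D}}\ge u+\frac{N}{\sqrt{2\kappa D}}\big(\|h_l\|_2^2-\rho_n(s,u)^2\big).\tag{7}$$

**Proposition A.1.** *Uniformly over $(\vec p,\vec q)\in\mathcal D(R)^{2M}$:*

1. *$\mathbb E|T-m|^2\le\mathbb E|T^\circ-m|^2\le C(1+|m|)$.*
2. *If $|m|\le2\ln N$, then $d_{TV}(T^\circ,m+G)$ is negligible.*
3. *Let $\vec p=\vec q$ and $s\ne s'$. The total variation distance between $(T^\circ(s,u),T^\circ(s',u))$ and two independent copies of $G$ is at most $C2^{-|x(s,u)-x(s',u)|/2}$ plus a negligible term.*

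*Proof.* By (1), $\sum_i|a_i|^2=M$ and $\sum_i|a_i|^4\le M/N$. By (4), $0\le Kf_i\le R$.

*Step 1: decomposition.* The Hoeffding decomposition reads $T=\mathbb ET+T_1+U$, where
$$U=\sum_{i<i'}\bar H_{ii'},\qquad\bar H_{ii'}=H_{ii'}-\mathbb E[H_{ii'}|X_i]-\mathbb E[H_{ii'}|X_{i'}]+\mathbb EH_{ii'}.$$
By (1),
$$\mathbb ET=m-(2\kappa D)^{-1/2}\sum_ia_ia_i^\top\langle f_i,Kf_i\rangle,$$
so $|\mathbb ET-m|\le CD^{-1/2}$.

Put $\tilde h=\Sigma^{-1/2}\vec h$. The term $T_1$ is the centred version of $(2\kappa D)^{-1/2}\sum_i(E_i+E_i^\top)$, where $E_i=a_i\,(K\tilde h-a_iKf_i)(X_i)^\top$. Since $\sum_l\|K\tilde h_l\|_2^2\le\sqrt{2\kappa D}\operatorname{tr}m$,
$$\mathbb E|T_1|^2\le CD^{-1/2}(1+|m|).\tag{8}$$

By (4), $\mathbb EK(X_i,X_{i'})^2\le D(\|f_i\|_2^2+\|f_{i'}\|_2^2)/2\le\kappa D$. Hence $V=\mathbb E\widehat V$ satisfies, for $B\in\mathbb S$,
$$\langle B,VB\rangle\le\sum_{i,i'}(a_i^\top Ba_{i'})^2=|B|^2.$$
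Let $\bar V$ be the covariance of $U$. Each $\bar H_{ii'}$ is an orthogonal projection of $H_{ii'}$, and $|\mathbb E[H_{ii'}|X_i]|\le C|a_i||a_{i'}|D^{-1/2}$. Therefore
$$0\preceq\bar V\preceq V\preceq I,\qquad|V-\bar V|\le C/D.$$
The added noise is conditionally centred with bounded covariance, so item 1 follows.

*Step 2: normal approximation of $U$.* For item 3, let $U$ and $\bar H_{ii'}$ denote the pairs corresponding to $s$ and $s'$, with values in $\mathbb S^2$. Fix a unit vector $B$ of the ambient space and put $\theta_{ii'}=\theta_{i'i}=\langle B,\bar H_{ii'}\rangle$. Then
$$|\theta_{ii'}|\le C|a_i||a_{i'}|\,\bar K(X_i,X_{i'}),$$
where $\bar K=(K+1)/\sqrt D$, or the sum of two such kernels. By (4) and Lemma A.1(1), for all $y$ and $i$,
$$\bar K\le CN^{1-c},\qquad\mathbb E\bar K(y,X_i)\le CN^{-c},\qquad\mathbb E\bar K(y,X_i)^2\le C.$$
Consequently, with sums over distinct indices,
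$$\sum\mathbb E\theta_{ii'}^4+\sum\mathbb E\theta_{ii'}^2\theta_{ii''}^2\le CN^{2-2c}\Big(\sum_i|a_i|^4\Big)^2+C\sum_i|a_i|^4\le CN^{-c}.\tag{9}$$

The variables $d_i=\sum_{i'<i}\theta_{ii'}$ are martingale differences with sum $\langle B,U\rangle$. Given $X_i$, the terms of $d_i$ are independent and centred. So (9) gives $\sum_i\mathbb Ed_i^4\le CN^{-c}$.

The sum of the conditional variances is $\Psi=\sum_{i',i''}\Psi_{i'i''}$, where
$$\Psi_{i'i''}=\sum_{i>\max(i',i'')}\mathbb E[\theta_{ii'}\theta_{ii''}\mid X_{i'},X_{i''}].$$
The bounds on $\bar K$ give $|\Psi_{i'i''}|\le C|a_{i'}||a_{i''}|$. For $i'\ne i''$ they also give $\mathbb E|\Psi_{i'i''}|\le C|a_{i'}||a_{i''}|N^{-c}$.

The diagonal terms are independent. Each off-diagonal term has zero conditional mean given either of its arguments. Hence the terms with $i'\le i''$ are pairwise uncorrelated, and $\operatorname{Var}\Psi\le CN^{-c}$. Also $\mathbb E\Psi=v^2:=\operatorname{Var}\langle B,U\rangle\le C$.

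We use the inequality of Heyde and Brown (1970); see also Haeusler (1988). For $v>0$, it bounds the Kolmogorov distance between $\sum_id_i/v$ and $\mathcal N(0,1)$ by
$$C\Big[v^{-4}\Big(\sum_i\mathbb Ed_i^4+\operatorname{Var}\Psi\Big)\Big]^{1/5}.$$
For centred laws of variance one, Chebyshev's inequality bounds $W_1$ by a constant times the square root of the Kolmogorov distance. Hence
$$W_1\big(\langle B,U\rangle,\mathcal N(0,v^2)\big)\le Cv^{3/5}N^{-c}\le\delta:=CN^{-c}.$$
This is trivially true when $v=0$.

It follows that the characteristic functions of $U$ and of $\mathcal N(0,\operatorname{Cov}U)$ differ at $\xi$ by at most $\delta|\xi|$. Convolve both laws with $\mathcal N(0,\eta^2I)$. By Fourier inversion, their densities then differ by at most $C\delta\eta^{-d-1}$, where $d$ is the dimension.

Integrate a $1$-Lipschitz function vanishing at $0$ separately over the ball of radius $1/\eta$ and over its complement. Bounded second moments give $W_1\le C(\eta+\delta\eta^{-2d-2})$ for the original laws. With $\eta=\delta^{1/(2d+3)}$, we obtain
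$$W_1\big(U,\mathcal N(0,\operatorname{Cov}U)\big)\le CN^{-c}.\tag{10}$$

*Step 3: the added noise.* The bound (9) also holds with $|H_{ii'}|$ in place of $\theta_{ii'}$. Terms of $\widehat V$ with disjoint indices are independent, so $\mathbb E|\widehat V-V|^2\le CN^{-c}$.

In fixed dimension, the map $V\mapsto(I-V)_+^{1/2}$ is $1/2$-Hölder. We may therefore replace $(I-\widehat V)_+^{1/2}G_1$ by $(I-\bar V)^{1/2}G_1$, which is independent of the data, at an $\mathbb L_1$ cost of $CN^{-c}$. For $|m|\le2\ln N$, (8) and (10) now give
$$W_1(T^\circ-\varepsilon G_2,\ m+G)\le CN^{-c}.$$
Adding the independent term $\varepsilon G_2$ to both sides turns this into a total variation bound $CN^{-c}/\varepsilon$. Finally, $d_{TV}(G+\varepsilon G_2,G)\le C\varepsilon^2$. This proves item 2.

For the pair, the same argument gives a centred Gaussian approximation. Its diagonal covariance blocks are $(1+\varepsilon^2)I$, and its off-diagonal block is the cross-covariance of the two degenerate parts. Mark by primes the quantities attached to $s'$, and suppose $x\le x'$. That block has norm at most
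$$C\max_{i\ne i'}\frac{\mathbb E[(K+1)(K'+1)(X_i,X_{i'})]}{\sqrt{DD'}}\le\frac{CA}{\sqrt{DD'}}\le C2^{-(x'-x)/2}.$$
In fixed dimension, $d_{TV}(\mathcal N(0,I+E),\mathcal N(0,I))\le C|E|$. Item 3 follows. ∎

### A.3. Proof of Theorem 3.1

Write $\varphi=\varphi_{u,S_n}$. Under $\Theta_0$ we have $m=0$. Proposition A.1(2) then gives $\mathbb E\Delta_{s,u}\le\mathbb E\varphi(G)+o(1)$.

Under the alternative, $m\succeq0$, and (7) gives $\max_lr_l^\top mr_l\ge u$. If $|m|\le2\ln N$, then
$$\mathbb E(1-\Delta_{s,u})\le\mathbb E[1-\varphi(G+m)]+o(1).$$
If $|m|>2\ln N$, Proposition A.1(1) gives
$$\mathbb P(|T^\circ|\le\ln N)\le\mathbb P(|T^\circ-m|\ge|m|/2)\le C/\ln N.\tag{11}$$
In both cases, Proposition 2.1(2) bounds the sum of errors by $\mathcal R(u,S_n)+o(1)$. ∎

### A.4. Proof of Theorem 3.2

We first construct priors that also serve in the adaptive case. Let $j_0=\lfloor\log_2N/(1+4s^*)\rfloor$, so that $x-j_0\ge c\ln N$. Since $2^{-j_0}=o(\varepsilon)$, there is a multiple $L$ of $2^{-j_0}$ with
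$$\kappa-2\varepsilon\le1/L\le\kappa-\varepsilon.$$
Let $\mathbb P_0$ be the law under which all components equal $p_0=L^{-1}\mathbf 1_{[0,L)}$.

For independent uniform signs $\zeta_{jk}$, put
$$g=\sum_{j\ge j_0}\beta_j\sum_{0\le k<L2^j}\zeta_{jk}\psi_{jk},\qquad\beta_{j_0}^2=\frac{2\mu}L,\qquad\beta_j^2=\frac{\mu w_j}L\quad(j>j_0).$$
The series converges uniformly. Using $\sum_{j\le j_0}2^j=2^{j_0+1}$, we get
$$\int g=0,\qquad\|g\|_2^2=\rho_n^2,\qquad\langle g,Kg\rangle=\mu D,\qquad\|g\|_\infty\le C2^{-sx}\le N^{-c}.$$

Moreover $g\in\mathcal B^s_{2,\infty}(R)$. For $j>j_0$, this follows from $\mu2^jw_j\le R_s2^{-2js}$. For $j\le j_0$, it follows from $\rho_n^2\le C2^{-2sx}\le R^22^{-2sj_0}$.

Fix $\tau\ge1$. For $z\in\mathcal Z(S_n)$ with $|z|\le\tau$, set $y=\sqrt N\,\Sigma^{-1/2}z$ and
$$p_l=p_0+(\Lambda_Y^{-1}y)_l\,g,\qquad q_l=p_0-(\Lambda_Z^{-1}y)_l\,g.$$
By the Cauchy–Schwarz inequality,
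$$|(\Lambda_Y^{-1}y)_l|\le\Sigma_{ll}^{1/2}(y^\top\Sigma y)^{1/2}\le\tau,$$
and likewise for $\Lambda_Z$. So $p_l$ and $q_l$ are densities with values in $[0,\kappa]$, and they belong to $\mathcal D(R)$.

We have $\vec h=S_n^{1/2}z\,g$, so this parameter lies in $\Theta_1(s,\rho_n(s,u))$. Furthermore,
$$f_i=p_0+\sqrt N\langle a_i,z\rangle g,\qquad m=uzz^\top.\tag{12}$$

Let $\pi$ be a finitely supported prior on these vectors $z$. Let $\mathcal L$ be the likelihood ratio, with respect to $\mathbb P_0$, of the mixture over $z$ and $\zeta$.

**Proposition A.2.** *Let $Q=(\ln N)^{24\tau^4+1}$ and $\tilde\ell=\min(\ell_\pi,Q)$. Then $\mathbb E_0\big(\mathcal L-\tilde\ell(T^\circ)\big)^2\to0$, uniformly in $\pi$, $s$ and $u$.*

*Proof.* Take two parameters $(z,g)$ and $(z',g')$. By (12) and (1), the $\mathbb P_0$-expectation of the product of their likelihood ratios is
$$\prod_i\big(1+NL\langle a_i,z\rangle\langle a_i,z'\rangle\langle g,g'\rangle\big)\le\exp\big(NL\langle z,z'\rangle\langle g,g'\rangle\big).$$
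Here each factor is nonnegative, being the integral of $f_if_i'/p_0$.

Average over the signs and use $\cosh t\le e^{t^2/2}$. By (2), the result is at most
$$\exp\Big(\tfrac12N^2\mu^2L\,(D+2^{j_0+1})\langle z,z'\rangle^2\Big)\le\exp\big((1+C\varepsilon)u^2\langle z,z'\rangle^2\big).$$
On the other hand,
$$\mathbb E\ell_\pi(G)^2=\iint e^{u^2\langle z,z'\rangle^2}\,d\pi(z)\,d\pi(z').$$
Since $u^2\le8\ln\ln N$, we conclude that $\mathbb E_0\mathcal L^2\le\mathbb E\ell_\pi(G)^2$ up to a negligible term.

Next apply Proposition A.1(2) under $\mathbb P_0$ and under each parameter (12). Since $Q$ is a fixed power of $\ln N$, the following equalities hold up to negligible terms:
$$\mathbb E_0\tilde\ell(T^\circ)^2=\mathbb E\tilde\ell(G)^2,$$
$$\mathbb E_0[\mathcal L\,\tilde\ell(T^\circ)]=\int\mathbb E\tilde\ell(G+uzz^\top)\,d\pi(z)=\mathbb E[\ell_\pi(G)\tilde\ell(G)].$$
Expanding the square, we find that, up to a negligible term,
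$$\mathbb E_0\big(\mathcal L-\tilde\ell(T^\circ)\big)^2\le\mathbb E\big(\ell_\pi(G)-Q\big)_+^2\le\frac{\mathbb E\ell_\pi(G)^3}Q\le\frac{e^{3u^2\tau^4}}Q\le\frac1{\ln N}.$$
The third inequality is Jensen's. ∎

Every test has risk at least $\mathbb E_0\min(1,\mathcal L)$. By Propositions A.2 and A.1(2), this equals $\mathbb E\min(1,\ell_\pi(G))+o(1)$, uniformly in $\pi$. Taking the supremum over $\pi$ and using (5) and (6), we get
$$\gamma_n\big(\Theta_1(s,\rho_n(s,u))\big)\ge\mathcal R(u,S_n)-2\,\mathbb P(|G|\ge u\tau^2/2)-o(1).$$
Letting $\tau\to\infty$ proves the theorem. ∎

### A.5. Proof of Theorem 3.3

The grid has at most $C\lambda^2\ln N$ points, and $\ln N=e^{\lambda^2/2}$. Each variable $r_l^\top Gr_l/|r_l|^2$ is standard normal. By Proposition A.1(2) and the union bound, the first-type error is at most
$$C\lambda^2\ln N\;e^{-(\lambda+\lambda^{-1/2})^2/2}+o(1)\le C\lambda^2e^{-\sqrt\lambda}+o(1)\to0.$$

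Now take a parameter in $\Theta_1(s,\rho_n(s,\lambda+b))$, and choose $l$ with $\|h_l\|_2\ge\rho_n(s,\lambda+b)$. Let $s'$ be the largest grid point not exceeding $s$. Then $h_l\in\mathcal B^{s'}_{2,\infty}(R)$. Let $D$, $m$ and $T^\circ$ refer to $(s',\lambda)$. Lemma A.1 gives
$$\rho_n(s,\lambda+b)^2=\rho_n(s',\lambda+b)^2\,\big(1+O(\lambda^{-2})\big),$$
$$\rho_n(s',\lambda+b)^2=\rho_n(s',\lambda)^2+(b+o(1))\frac{\sqrt{2\kappa D}}N,\qquad\rho_n(s',\lambda)^2\asymp\lambda\,\frac{\sqrt{2\kappa D}}N.$$
Hence (7) yields $r_l^\top mr_l\ge\lambda+b-o(1)$. The same bound holds after division by $|r_l|^2\le1$.

If $|m|\le2\ln N$, Proposition A.1(2) bounds the probability of acceptance by $\Phi(-b)+o(1)$. Otherwise (11) applies. ∎

### A.6. Proof of Theorem 3.4

Put $u=\lambda+b$. By Lemma A.1, $x(s,u)$ is continuous in $s$ and covers an interval of length at least $c\ln N$. We can therefore choose $s_1,\dots,s_J\in[s_*,s^*]$, with $J\ge c\lambda^{-4}\ln N$, so that the values $x(s_\nu,u)$ are at least $\lambda^4$ apart. Note that $2^{-\lambda^4/2}$ is negligible.

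Let $z$ be a unit column of $S_n^{1/2}$. For each $s_\nu$, use the construction of Section A.4 with $\tau=1$ and $\pi$ the point mass at $z$. The null law $\mathbb P_0$ is the same for all $\nu$. Let $\mathcal L_\nu$ be the resulting likelihood ratios, and put $\xi_\nu=z^\top T^\circ(s_\nu,u)z$.

Set $y=\lambda-\lambda^{-1/2}$ and $\chi(\xi)=e^{u\xi-u^2/2}\mathbf 1\{\xi\le y\}$. Then
$$0\le\chi\le e^{y^2/2}\le\min\big(Q,\ Ce^{-\sqrt\lambda}\ln N\big).$$
In particular, $\chi(\xi_\nu)\le\tilde\ell(T^\circ(s_\nu,u))$. With $\bar\chi=J^{-1}\sum_\nu\chi(\xi_\nu)$, Proposition A.2 gives
$$\gamma_n(\Theta_1^*(b))\ge\mathbb E_0\min\Big(1,\frac1J\sum_\nu\mathcal L_\nu\Big)\ge\mathbb E_0\min(1,\bar\chi)-o(1).$$

By Proposition A.1(2), $\mathbb E_0\chi(\xi_\nu)=\Phi(y-u)+o(1)\to\Phi(-b)$, uniformly in $\nu$. By Proposition A.1(3), the covariances of distinct terms of $\bar\chi$ are negligible. Therefore
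$$\operatorname{Var}_0\bar\chi\le\frac{Ce^{y^2/2}}J+o(1)\le C\lambda^4e^{-\sqrt\lambda}+o(1)\to0.$$
So $\bar\chi\to\Phi(-b)$ in probability, and the theorem follows. ∎

### A.7. Proofs of the corollaries

For Corollary 3.1, Proposition 2.1(3) gives $0<u_\gamma<\infty$. By Lemma A.1(2), the ratio $\rho_n(s,u)/\rho_n(s,u_\gamma)$ is uniformly close to $1$ when $u$ is close to $u_\gamma$. The alternatives shrink as $\rho$ increases. It thus suffices to apply Theorems 3.1 and 3.2 with $u$ slightly above or below $u_\gamma$, together with the continuity and monotonicity of $\mathcal R$. In the rank-one case, compactness of $\mathcal M$ gives $\mathcal R(u,S_n)\to2\Phi(-u/2)$ for each $u$.

For Corollary 3.2, Lemma A.1(2) gives $\rho_n(s,\lambda+b)/\rho_n(s,\lambda)\to1$ uniformly in $s$, for each $b$. Apply Theorems 3.3 and 3.4, and let $b\to\pm\infty$.

It remains to treat the non-randomized test. Given the data, $T^\circ-T$ is symmetric. So the probability that $T$ lies in a half-space, or outside a centred ball, is at most twice the corresponding probability for $T^\circ$. By Proposition A.1(1), (11) also holds for $T$. The proof in Section A.5 then bounds the risk of this test against $\Theta_1^*(b)$ by $2\Phi(-b)+o(1)$. Letting $b\to\infty$ completes the proof. ∎
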